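# A SHORT PROOF OF THE APPROXIMATE LAGRANGIAN MULTIPLIER RULE IN SET OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the multiplier rule of Lalitha and Dhingra for approximate weak solutions of a cone-constrained set optimization problem. The hypotheses are theirs: ordering cones with nonempty interior, nearly convexlike data, a constraint qualification, and a strong minimum in the image of the solution. We restrict the objective space to one line and separate the origin from an open convex subset of $\mathbb R\times Z$, where $Z$ is the constraint space. No theorem of the alternative and no linear functional on the objective space is needed.

**Mathematics Subject Classification.** 49J53, 90C46, 90C26.

**Keywords.** Set optimization, approximate solutions, Lagrangian multiplier rule, Lagrangian duality.

## 1. Introduction

A Lagrangian multiplier rule removes the constraint of an optimization problem by adding a linear term to the objective. For set-valued maps $F:X\rightrightarrows Y$ and $G:X\rightrightarrows Z$ and a cone $C\subseteq Z$, the problem in question is

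$$\text{(P)}\qquad \text{WMin}\ F(x)\quad\text{subject to}\quad x\in M:=\{x\in X: G(x)\cap(-C)\neq\emptyset\}.$$

Its solutions can be defined by comparing single points of the images. For this vector criterion, Corley [2] proved a multiplier rule, and Rong and Wu [10] treated approximate solutions.

One can also compare whole images, using the set relations of Kuroiwa [6]. For this set criterion, Hernández and Rodríguez-Marín [5] obtained affine multipliers. Lalitha and Dhingra [7, Thm. 3.2] obtained linear multipliers for approximate solutions whose image has a strong minimum, assuming near convexlikeness and a constraint qualification. Their proof invokes the alternative theorem of Song [13]. Schrage [12], whose note is the closest later work we know, observed that such solutions also satisfy the vector criterion, and recovered the rule from one for that criterion.

The proofs in [7] and [12], like the related one in [4, Thm. 3.8], rest on a separation in $Y\times Z$. This produces functionals $\varphi$ on $Y$ and $\psi$ on $Z$, and the conclusions are then deduced through $\varphi$.

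Our aim is to prove the rule of [7], under the same hypotheses, without $\varphi$. The multiplier will take its values on a line $\mathbb Re$, so we consider only a line in that direction in $Y$. A single separation in $\mathbb R\times Z$ then gives one relation, (3.4) below, from which both assertions of the rule can be read off. The only result we cite in the proof is the Hahn–Banach theorem.

The ingredients are known, and our contribution is the shorter argument obtained by combining them. Testing minimality along a line is the idea behind the scalarizations of Pascoletti and Serafini [9] and of Gerth and Weidner [3]. Separation in $\mathbb R\times Z$ is the classical method for scalar problems [8, Sect. 8.3]. Multipliers of the form $\psi(\cdot)e$ occur in [2, 4, 7, 12]. The first step of our proof is the observation of [12, Lem. 2.4], which we reprove.

Section 2 fixes the notation. Section 3 contains the proof and compares it with the earlier ones. Section 4 gives a direct derivation of the strong duality theorem of [7].

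## 2. Preliminaries

We work in the setting of [7]. Let $X$ be a nonempty set, and let $Y\ne\{0\}$ and $Z$ be real Hausdorff topological vector spaces. Let $K\subseteq Y$ and $C\subseteq Z$ be closed convex pointed cones with nonempty interiors. Then
$$0\notin\operatorname{int}K,\qquad K+\operatorname{int}K=\operatorname{int}K,\qquad C+\operatorname{int}C=\operatorname{int}C.$$
Fix $e\in\operatorname{int}K$ and $\varepsilon\ge0$. The maps $F$ and $G$ have nonempty values.

For $u,v\in Y$, write $u\le v$ if $v-u\in K$, and $u<v$ if $v-u\in\operatorname{int}K$. Since $e$ is an interior point of $K$, for any $y,b\in Y$,
$$\{t\in\mathbb R: y<b+te\}\ \text{ is open and contains all large } t. \tag{2.1}$$

A point $\hat a\in A\subseteq Y$ is a *strong minimum* of $A$ if $A\subseteq\hat a+K$. For nonempty $A,B\subseteq Y$, the relation $A<^lB$ means $B\subseteq A+\operatorname{int}K$.

A point $x_\varepsilon\in M$ is an *$\varepsilon$-$l$-weak minimal solution* of (P) if, for every $x\in M$,
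$$F(x)+\varepsilon e<^lF(x_\varepsilon)\ \Longrightarrow\ F(x_\varepsilon)<^lF(x)+\varepsilon e.$$

Let $\mathscr L_+(Z,Y)$ consist of the continuous linear maps $T:Z\to Y$ with $T(C)\subseteq K$. For such $T$, put $L(x,T)=F(x)+T(G(x))$ and consider
$$(\mathrm{UP})_T\qquad \text{WMin}\ L(x,T)\quad\text{subject to}\quad x\in X.$$
Its $\varepsilon$-$l$-weak minimal solutions are defined in the same way, with $L(\cdot,T)$ and $X$ in place of $F$ and $M$.

Set
$$S:=\bigcup_{x\in X}F(x)\times G(x).$$
The pair $(F,G)$ is *nearly $(K\times C)$-convexlike* on $X$ if $\operatorname{cl}(S+K\times C)$ is convex.

Let $C^+$ be the set of continuous linear functionals on $Z$ that are nonnegative on $C$. Problem (P) satisfies the constraint qualification *CQ* if every $\psi\in C^+\setminus\{0\}$ takes a negative value on $G(X)=\bigcup_{x\in X}G(x)$.

We use the Hahn–Banach theorem in the following form.

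**Lemma 2.1** ([11, Thm. 3.4(a)]). *If $U$ is a nonempty open convex subset of a real topological vector space and $0\notin U$, then some continuous linear functional is strictly positive on $U$.*

## 3. Lagrangian multiplier rule

The following statement is Theorem 3.2 of [7].

**Theorem 3.1.** *Suppose that $(F,G)$ is nearly $(K\times C)$-convexlike on $X$ and that* (P) *satisfies* CQ. *Let $x_\varepsilon$ be an $\varepsilon$-$l$-weak minimal solution of* (P) *such that $F(x_\varepsilon)$ has a strong minimum. Then there is $T_\varepsilon\in\mathscr L_+(Z,Y)$ for which*
$$-T_\varepsilon(G(x_\varepsilon)\cap(-C))\subseteq(\operatorname{int}K\cup\{0\})\setminus(\varepsilon e+\operatorname{int}K) \tag{3.1}$$
*and $x_\varepsilon$ is an $\varepsilon$-$l$-weak minimal solution of $(\mathrm{UP})_{T_\varepsilon}$.*

*Proof.* Let $\hat y$ be the strong minimum, and put $b=\hat y-\varepsilon e$.

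*Step 1: no feasible value lies strictly below $b$.* Suppose that $x\in M$, $y\in F(x)$ and $y+\varepsilon e<\hat y$. Then $F(x)+\varepsilon e<^lF(x_\varepsilon)$, so minimality gives $F(x_\varepsilon)<^lF(x)+\varepsilon e$. Hence $\hat y<y+\varepsilon e<\hat y$, which is impossible.

*Step 2: separation.* Put $O=\operatorname{int}K\times\operatorname{int}C$ and
$$U=\{(t,w)\in\mathbb R\times Z:\ (b+te,\,w)\in S+O\}.$$
An open set meets $\operatorname{cl}A$ only if it meets $A$, so $\operatorname{cl}A+O=A+O$ for every set $A$ (cf. [1]). Thus $S+O=\operatorname{cl}(S+K\times C)+O$ is open and convex, and so is its affine preimage $U$. Moreover, $U\neq\emptyset$ by (2.1), and $(0,0)\notin U$ by Step 1.

Lemma 2.1 gives $\alpha\in\mathbb R$ and a continuous linear functional $\psi$ on $Z$ such that
$$\alpha t+\psi(z)+\psi(c)>0\quad\text{whenever }(y,z)\in S,\ \ y<b+te,\ \ c\in\operatorname{int}C. \tag{3.2}$$
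In particular $\psi$ is bounded below on $\operatorname{int}C=C+\operatorname{int}C$, so $\psi\in C^+$. Letting $c\to0$, we get
$$\alpha t+\psi(z)\ge0\quad\text{whenever }(y,z)\in S,\ \ y<b+te. \tag{3.3}$$
Every $(y,z)\in S$ admits all large $t$ here, so $\alpha\ge0$. If $\alpha=0$, then $\psi\ne0$ by (3.2) and $\psi\ge0$ on $G(X)$ by (3.3), contrary to CQ. We may therefore rescale so that $\alpha=1$.

Now (3.3) places the open set (2.1) inside $[-\psi(z),\infty)$, so that set does not contain $-\psi(z)$. For $T_\varepsilon:=\psi(\cdot)e\in\mathscr L_+(Z,Y)$, this says that
$$y+T_\varepsilon(z)+\varepsilon e\not<\hat y\quad\text{for all }(y,z)\in S. \tag{3.4}$$

*Step 3: the two assertions.* Take any $z_0$ in the nonempty set $G(x_\varepsilon)\cap(-C)$. The vector $-T_\varepsilon(z_0)$ is a nonnegative multiple of $e$, and (3.4) at $(\hat y,z_0)$ says that it is not in $\varepsilon e+\operatorname{int}K$. This is (3.1).

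The set $L(x_\varepsilon,T_\varepsilon)$ contains the point $\hat y+T_\varepsilon(z_0)\le\hat y$. By (3.4), no point of any set $L(x,T_\varepsilon)+\varepsilon e$ lies strictly below this point. So $L(x,T_\varepsilon)+\varepsilon e<^lL(x_\varepsilon,T_\varepsilon)$ holds for no $x\in X$, and $x_\varepsilon$ is an $\varepsilon$-$l$-weak minimal solution of $(\mathrm{UP})_{T_\varepsilon}$. $\square$

**Remark 3.2.** The proofs in [7] and [12] both pass through a nonzero pair of positive functionals with
$$\varphi(y-b)+\psi(z)\ge0\quad\text{for all }(y,z)\in S. \tag{3.5}$$

In [7], the pair comes from the alternative theorem, which contains the separation argument. One then shows that $\varphi\neq0$, chooses an interior vector on which $\varphi=1$, and derives each assertion through $\varphi$.

In [12], CQ is first converted into Slater's condition by separation (Lemma 2.6). Another separation gives the pair (Lemma 4.1). It is carried over to the Lagrangian by Lemma 4.4, which relies on a convexity result for the Lagrangian (Lemma 2.5).

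The proof above includes its separation argument and uses it once. The number $\alpha$ replaces $\varphi$, and CQ is applied as stated. The dual cone of $K$, the strict positivity of its nonzero elements on $\operatorname{int}K$, and the passage from (3.5) back to the order of $Y$ are no longer needed.

**Remark 3.3.** Near convexlikeness served only to make $U$ convex. Theorem 3.1 therefore remains true if that hypothesis is replaced by the convexity of $U$. The next example shows that the argument then applies even when no pair satisfying (3.5) exists. Thus $\varphi$ is not implicitly present in it.

**Example 3.4.** Let $Y=\mathbb R^2$, $K=\mathbb R^2_+$, $Z=\mathbb R$, $C=\mathbb R_+$, $e=(1,1)$ and $\varepsilon=0$. Put $p_1=(0,3)$, $p_2=(2,2)$ and $p_3=(3,0)$. On $X=\mathbb R\times\{1,2,3\}$ define
$$F(s,i)=\{p_i-se\},\qquad G(s,i)=\{s\}.$$
Then CQ holds, and $(s,i)=(0,2)$ is a solution of (P) with $b=p_2$. Here $U=\{(t,w):t+w>0\}$ is convex, and the proof gives the multiplier $T_0(z)=ze$.

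On the other hand, adding (3.5) at $(p_1,0)$ and $(p_3,0)$ gives $\varphi(e)\le0$, so a positive $\varphi$ must vanish. Since $G(X)=\mathbb R$, (3.5) then forces $\psi=0$.

**Remark 3.5.** The appeal to the Hahn–Banach theorem is inherent in the statement, because Theorem 3.1 yields norming functionals. Let $v$ be a unit vector of a real normed space $E$. Take
$$X=Y=\mathbb R,\quad K=\mathbb R_+,\quad \varepsilon=0,\quad Z=E\times\mathbb R,\quad C=\{(u,r):\|u\|\le r\},$$
with $F(s)=\{s\}$ and $G(s)=\{(v,-s)\}$. The set $S$ is a line, CQ holds because $G(2)\subseteq-\operatorname{int}C$, and $s=1$ solves (P).

Write the multiplier as $T_0(u,r)=g(u)+\beta r$. Positivity gives $\|g\|\le\beta$, and (3.1) gives $g(v)=\beta$. Since $s=1$ minimizes $s+g(v)-\beta s$ over $\mathbb R$, we have $\beta=1$. Hence $\|g\|=g(v)=1$.

## 4. Lagrangian duality

In [7], strong duality is obtained from the multiplier rule through a weak duality theorem and its corollary. It can also be deduced directly.

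Let $N_\varepsilon$ be the set of pairs $(x,T)\in X\times\mathscr L_+(Z,Y)$ such that $x$ is an $\varepsilon$-$l$-weak minimal solution of $(\mathrm{UP})_T$. Following [7], call $T$ an *$\varepsilon$-$l$-weak maximal solution of the dual problem* if there is $x$ with $(x,T)\in N_\varepsilon$ such that, for all $(x',T')\in N_\varepsilon$,
$$L(x,T)<^lL(x',T')-\varepsilon e\ \Longrightarrow\ L(x',T')-\varepsilon e<^lL(x,T).$$

**Corollary 4.1** ([7, Thm. 4.8]). *If the hypotheses of Theorem* 3.1 *hold and $G(x_\varepsilon)\subseteq C$, then $T_\varepsilon$ is an $\varepsilon$-$l$-weak maximal solution of the dual problem.*

*Proof.* Theorem 3.1 gives $(x_\varepsilon,T_\varepsilon)\in N_\varepsilon$. Since $x_\varepsilon\in M$ and $C$ is pointed, $0\in G(x_\varepsilon)\subseteq C$. Hence $L(x_\varepsilon,T)+K=\hat y+K$ for every $T\in\mathscr L_+(Z,Y)$. The relation $A<^lB$ depends only on $A+K$ and $B+K$, so the sets $L(x_\varepsilon,T)$ are interchangeable in it.

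Suppose that $(x',T')\in N_\varepsilon$ and $L(x_\varepsilon,T_\varepsilon)<^lL(x',T')-\varepsilon e$. Then $L(x_\varepsilon,T')+\varepsilon e<^lL(x',T')$. Minimality of $x'$ gives $L(x',T')<^lL(x_\varepsilon,T')+\varepsilon e$, that is, $L(x',T')-\varepsilon e<^lL(x_\varepsilon,T_\varepsilon)$. $\square$

## 5. Conclusions

Under the hypotheses of [7], the approximate multiplier rule follows from one separation of a point from an open convex set in $\mathbb R\times Z$. Convexity is needed only over the line $b+\mathbb Re$ of the objective space. The strong minimum assumption is retained, and its role in the multiplier rule is confined to Step 1 and to supplying the point $\hat y\in F(x_\varepsilon)$.

## References

[1] W.W. Breckner and G. Kassay, A systematization of convexity concepts for sets and functions. *J. Convex Anal.* **4** (1997) 109–127.

[2] H.W. Corley, Existence and Lagrangian duality for maximizations of set-valued functions. *J. Optim. Theory Appl.* **54** (1987) 489–501.

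[3] C. Gerth and P. Weidner, Nonconvex separation theorems and some applications in vector optimization. *J. Optim. Theory Appl.* **67** (1990) 297–320.

[4] E. Hernández, A. Löhne, L. Rodríguez-Marín and C. Tammer, Lagrange duality, stability and subdifferentials in vector optimization. *Optimization* **62** (2013) 415–428. Numbering as in arXiv:1211.0419.

[5] E. Hernández and L. Rodríguez-Marín, Lagrangian duality in set-valued optimization. *J. Optim. Theory Appl.* **134** (2007) 119–134.

[6] D. Kuroiwa, The natural criteria in set-valued optimization. *Sūrikaisekikenkyūsho Kōkyūroku* **1031** (1998) 85–90.

[7] C.S. Lalitha and M. Dhingra, Approximate Lagrangian duality and saddle point optimality in set optimization. *RAIRO-Oper. Res.* **51** (2017) 819–831.

[8] D.G. Luenberger, *Optimization by Vector Space Methods*. Wiley, New York (1969).

[9] A. Pascoletti and P. Serafini, Scalarizing vector optimization problems. *J. Optim. Theory Appl.* **42** (1984) 499–524.

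[10] W.D. Rong and Y.N. Wu, ε-Weak minimal solutions of vector optimization problems with set-valued maps. *J. Optim. Theory Appl.* **106** (2000) 569–579.

[11] W. Rudin, *Functional Analysis*, 2nd edn. McGraw-Hill, New York (1991).

[12] C. Schrage, Remarks on Lagrange multiplier rules in set valued optimization. Preprint arXiv:1612.00255 (2016).

[13] W. Song, Lagrangian duality for minimization of nonconvex multifunctions. *J. Optim. Theory Appl.* **93** (1997) 167–182.
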